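\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SO}{\operatorname{SO}}

\title{Stable Non-Consensus Fixed Points on Spheres\\ First Appear at $d(d+1)/2$ Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents on the unit sphere in $\R^d$ that repeatedly move to a normalized nonnegative combination of their neighbors' states. For $d\ge3$ and symmetric weights, every non-consensus fixed point is known to be unstable. For strongly connected directed graphs, attracting non-consensus motions were recently found for $d=3$, but they rotate forever. We ask whether the agents can instead come to rest in stable disagreement, and how many agents this takes.

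Our main result gives the exact number. For every $d\ge3$, some strongly connected network of $n$ agents has a non-consensus fixed point that is asymptotically stable modulo rotations if and only if $n\ge d(d+1)/2$. If the limiting shape may depend on the initial state, then $2d$ agents suffice to trap an open set of trajectories. Finally, for every $d\ge3$, we construct a strongly connected graph with a stable non-consensus fixed point for an open set of its weights. Thus convergence to such fixed points can have positive probability even when both the weights and the initial states are random.
\end{abstract}

\section{Introduction}

Consensus algorithms bring agents to a common state by repeated local averaging. When the states are directions, each average must be mapped back to a sphere. This creates fixed points at which the agents disagree, and a convergence analysis has to decide whether they can trap the algorithm.

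We work with the iteration of Thunberg and Sidorenko~\cite{TS},
\begin{align}\label{eq:update}
x_i(k+1)=\frac{\sum_{j=1}^n a_{ij}x_j(k)}{\bigl\|\sum_{j=1}^n a_{ij}x_j(k)\bigr\|},
\qquad x_i(k)\in\mathbb S^{d-1},\quad i=1,\ldots,n.
\end{align}
Agent $i$ \emph{listens} to agent $j\ne i$ if $a_{ij}>0$. We call $A=[a_{ij}]$ \emph{admissible} if it is nonnegative, its graph is strongly connected, and $a_{ii}>\sqrt2\sum_{j\ne i}a_{ij}$ for all $i$. The update is then a local diffeomorphism~\cite[Proposition~1]{TS}.

For symmetric weights and $d\ge3$, all non-consensus fixed points are unstable. This was proved in continuous time in~\cite{MTG} and for~\eqref{eq:update} in~\cite{TS}. For directed weights, fixed points of rank at least two occur only for a null set of weights if $d=2$ or if the graph is complete~\cite[Theorem~2]{TS}. Asymmetry is also known to produce rigid rotations~\cite{CLP}, whose stability on the circle is studied in~\cite{SWD}.

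The closest work is that of Sidorenko and Thunberg~\cite{ST}. They found fixed points of $2d$ agents with all tangent eigenvalues equal to one, and a graph on $2d+1$ agents with full-rank fixed points for an open set of weights. Neither family is shown to attract. Their counterexamples to almost-global consensus, for $d=2$ and $d=3$, are rotating motions that converge to no fixed point.

Related questions arise in low-rank semidefinite programming, where quadratic functions on products of spheres can have spurious local optima~\cite{WW}, even for $n=2d$~\cite{OSV}. The weights there are symmetric and of either sign. By the results above, such examples need repulsive weights when $d\ge3$, so they do not apply to~\eqref{eq:update}.

This paper determines when purely attractive directed weights can hold a non-consensus configuration at rest. We prove three results, each for every $d\ge3$.
\begin{itemize}
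\item With $2d$ agents and suitable strictly positive weights, an open set of initial states converges to full-rank fixed points. See Section~\ref{sec:core}.
\item A non-consensus fixed point can be asymptotically stable modulo rotations if and only if $n\ge d(d+1)/2$. Necessity follows from a classical dimension count. The main point is that this count is attained despite the sign constraint on the weights. See Sections~\ref{sec:lower} and~\ref{sec:exact}.
\item On a suitable strongly connected graph, a stable non-consensus fixed point survives all small independent changes of the edge weights without starting to rotate. See Section~\ref{sec:open}.
\end{itemize}

\section{A lower bound on the number of agents}\label{sec:lower}

\subsection{Notation and neutral directions}

Inequalities between matrices are entrywise, and eigenvalues are counted with multiplicity. An operator is \emph{Hurwitz} if all its eigenvalues have negative real part. For $y\ne0$, put $P_y=I-yy^\top/\|y\|^2$. If $X\in\R^{n\times d}$ has nonzero rows $x_i^\top$, let $T_X$ be the space of matrices $\Xi$ whose rows $\xi_i^\top$ satisfy $x_i^\top\xi_i=0$. The orthogonal projection $P_X$ onto $T_X$ applies $P_{x_i}$ to row $i$.

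A matrix $X$ with unit rows is a fixed point of~\eqref{eq:update} exactly when $AX=SX$ for a diagonal $S$ with positive diagonal. The differential there is
\begin{align}
J_T\Xi=P_X(S^{-1}A\Xi),\qquad \Xi\in T_X.
\end{align}
As in~\cite{ST}, $X$ is \emph{asymptotically stable modulo rotations} if its orbit $\mathcal O_X=\{XQ:Q\in\SO(d)\}$ is Lyapunov stable and attracts all nearby trajectories.

For $X$ of rank $d$, define
\begin{align}
\G_X&=\{G\in\R^{d\times d}:G=G^\top,\ x_i^\top Gx_i=0\text{ for all }i\},\\
K_X&=T_X\cap\{XG:G\in\R^{d\times d}\}.
\end{align}
The matrix $XG$ is tangent exactly when the symmetric part of $G$ lies in $\G_X$. Hence
\begin{align}\label{eq:dims}
\dim K_X=\binom d2+\dim\G_X,\qquad
\dim\G_X=\frac{d(d+1)}2-\dim\operatorname{span}\{x_ix_i^\top\}.
\end{align}
If $X$ is a fixed point, then so is every element of
\begin{align}
\mathcal M_X=\{X(I+G)^{1/2}Q:\ G\in\G_X,\ \|G\|_2<1,\ Q\in\SO(d)\}.
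\end{align}
Indeed, each such $X'$ has unit rows and satisfies $AX'=SX'$. By polar decomposition, $\mathcal M_X$ is a manifold with tangent space $K_X$ at $X$. These deformations are familiar from the theory of extreme correlation matrices~\cite{LT}, the Barvinok--Pataki bound~\cite{Ba,Pa}, and rigidity theory~\cite{Co}.

\begin{proposition}\label{prop:lower}
Let $A$ be admissible, and let $X$ be a non-consensus fixed point that is asymptotically stable modulo rotations. Then $\operatorname{rank}X=d$ and $\G_X=\{0\}$. In particular, $n\ge d(d+1)/2$.
\end{proposition}
\noindent\textbf{Proof.}
The matrix $S^{-1}A$ is nonnegative and irreducible, and it fixes the columns of $X$. If its Perron root were one, all these columns would be multiples of one positive vector, and $X$ would be a consensus point. The Perron root therefore exceeds one. Let $u$ be its eigenvector.

Suppose that $Xe=0$ for some $e\ne0$. Then $ue^\top$ is an eigenvector of $J_T$ with eigenvalue greater than one. The strong unstable manifold theorem~\cite{Sh} gives a non-fixed point with a backward orbit converging to $X$. This point lies outside $\mathcal O_X$, which contradicts Lyapunov stability. Thus $X$ has rank $d$.

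If $G\in\G_X$ is small and nonzero, then $X(I+G)^{1/2}$ is a nearby fixed point with a different Gram matrix. It is not attracted to $\mathcal O_X$. Hence $\G_X=\{0\}$, and~\eqref{eq:dims} gives the bound.\hfill$\square$

\subsection{A criterion for attraction}

At a rank-$d$ fixed point, $J_T$ is the identity on $K_X$. We call the fixed point \emph{normally attracting} if the other $\dim T_X-\dim K_X$ eigenvalues lie in the open unit disk.

\begin{lemma}\label{lem:attract}
A normally attracting fixed point $X$ is Lyapunov stable, and every trajectory starting near it converges exponentially to a point of $\mathcal M_X$. If also $\G_X=\{0\}$, then $X$ is asymptotically stable modulo rotations.
\end{lemma}
\noindent\textbf{Proof.}
Take coordinates $(u,w)$ centered at $X$ in which $\mathcal M_X=\{w=0\}$. This set consists of fixed points. Near the origin and in a suitable norm, one step therefore satisfies $\|w^+\|\le\theta\|w\|$ and $\|u^+-u\|\le c\|w\|$, with constants $\theta<1$ and $c$. Summing the geometric series proves the first statement. If $\G_X=\{0\}$, then $\mathcal M_X=\mathcal O_X$, and the second statement follows because the update commutes with rotations.\hfill$\square$

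\medskip
It is convenient to drop the normalization of the states. A \emph{pair} $(M,X)$ consists of a rank-$d$ matrix $X\in\R^{n\times d}$ with nonzero rows and a matrix $M\in\R^{n\times n}$ with nonnegative off-diagonal entries, such that $MX=0$. Its \emph{tangent operator}
\begin{align}
H\Xi=P_X(M\Xi),\qquad\Xi\in T_X,
\end{align}
vanishes on $K_X$. The pair is \emph{stable} if $H$ has $\dim T_X-\dim K_X$ eigenvalues with negative real part. Equivalently, $H$ induces a Hurwitz operator on $T_X/K_X$.

\begin{lemma}\label{lem:weights}
Let $(M,X)$ be stable with $M$ irreducible, and put $D=\diag(\|x_1\|,\ldots,\|x_n\|)$. For small $h>0$, the matrix $A=I+hD^{-1}MD$ is admissible, and $D^{-1}X$ is a normally attracting fixed point with $\G_{D^{-1}X}=\G_X$.
\end{lemma}
\noindent\textbf{Proof.}
The matrix $A$ has the graph of $M$, tends to $I$ as $h\to0$, and fixes $D^{-1}X$. Scaling rows changes neither $T_X$ nor $\G_X$, and it commutes with $P_X$. Thus $J_T=I+hD^{-1}HD$. Finally, $|1+h\lambda|<1$ if $\operatorname{Re}\lambda<0$ and $h$ is small.\hfill$\square$

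\begin{remark}\label{rem:positive}
A \emph{positive dependency} of $X$ is a vector $v>0$ with $v^\top X=0$. If a pair has one, then every $y\in\R^d$ equals $X^\top c$ for some $c>0$. Moreover, adding a small positive multiple of $v^\top$ to chosen rows of $M$ makes their off-diagonal entries positive, while preserving $MX=0$ and stability.
\end{remark}

\section{Attracting fixed points with $2d$ agents}\label{sec:core}

Proposition~\ref{prop:lower} does not prevent a smaller network from converging to a family of shapes. We first show that this happens.

\begin{theorem}\label{thm:core}
For every $d\ge3$, there is a stable pair $(M,X)$ with $n=2d$ such that $M$ has positive off-diagonal entries, $X$ has a positive dependency, and the matrices $x_ix_i^\top$ are linearly independent. Consequently, for some strictly positive admissible $A\in\R^{2d\times2d}$, a nonempty open set of initial states converges exponentially to fixed points of rank $d$.
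\end{theorem}

We describe the pair here and choose its parameters in Appendix~\ref{app:core}.

\medskip
\noindent\emph{The fast agents.}
Fix a unit vector $t\in\R^d$ with no zero entry and with $\one^\top t=0$. For small $\kappa$ and $\delta$, put
\begin{align}
\Sigma=\kappa(I-tt^\top)+\delta\,tt^\top.
\end{align}
Let $W$ have diagonal entries $\Sigma_{ii}$ and all other entries equal to one. Let $Y$ be the positive definite square root of the matrix with unit diagonal and off-diagonal entries $\Sigma_{ij}$. With $\circ$ denoting the entrywise product,
\begin{align}\label{eq:hadamard}
W\circ(YY^\top)=\Sigma.
\end{align}
The rows of $Y$ are the states of $d$ fast agents.

\medskip
\noindent\emph{The slow agents.}
The other states are the rows of an invertible matrix $L\in\R^{d\times d}$. For $\gamma\in\R^d$, $b\in T_L$, and $\varepsilon>0$, define
\begin{align}
&R=-YL^{-1},\qquad
C=\bigl(\diag(\gamma)L+\delta b\bigr)\,Y^{-1}\diag(t)^{-1}W^{-1},\label{eq:C}\\
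&X=\begin{bmatrix}Y\\L\end{bmatrix},\qquad
M=\begin{bmatrix}W^{-1}\\ \varepsilon C\end{bmatrix}\begin{bmatrix}I&R\end{bmatrix}.\label{eq:core}
\end{align}
Since $Y+RL=0$, we have $MX=0$.

For $\kappa,\delta>0$, the fast agents are stable when the slow agents are held fixed, although $W^{-1}$ has a positive eigenvalue. When $\delta$ is small, one of their modes is barely damped and acts as an amplifier with gain $1/\delta$. By~\eqref{eq:C}, the amplified force on each slow agent is normal to its sphere, apart from the term $b$. Since $b$ is arbitrary, the slow eigenvalues can be assigned by pole placement. This changes the weights by only $O(\delta)$, so they stay positive.

\begin{remark}
An indefinite matrix whose quadratic form is definite on the tangent space also underlies the spurious minima of~\cite{OSV}, where the states are $\pm e_1,\ldots,\pm e_d$. The fast block above is of this kind. The asymmetric feedback to the slow agents is what lets us avoid repulsive weights.
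\end{remark}

\section{The exact number of agents}\label{sec:exact}

For $d>3$, the shape in Theorem~\ref{thm:core} can still be deformed in $d(d-3)/2$ directions. We now remove these directions at the cost of exactly one agent each.

\begin{theorem}\label{thm:main}
Let $d\ge3$. An admissible $n\times n$ matrix with a non-consensus fixed point that is asymptotically stable modulo rotations exists if and only if
\begin{align}
n\ge\frac{d(d+1)}2.
\end{align}
More precisely, for every $n\ge2d$, some strictly positive admissible matrix has a normally attracting fixed point $X$ with $\dim\G_X=\max\{0,\,d(d+1)/2-n\}$, the least value allowed by~\eqref{eq:dims}.
\end{theorem}

\noindent\emph{Adding one agent.}
Let $(M,X)$ be a stable pair with positive off-diagonal entries and a positive dependency. Take a unit vector $y=X^\top c$ with $c>0$, and an agent $i$. With $\mathbf e_i$ the $i$-th basis vector of $\R^n$, set
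\begin{align}\label{eq:add}
X'=\begin{bmatrix}X\\y^\top\end{bmatrix},\qquad
M'=\begin{bmatrix}M&0\\c^\top&-1\end{bmatrix}
+\varepsilon\begin{bmatrix}\mathbf e_i\\0\end{bmatrix}\begin{bmatrix}-c^\top&1\end{bmatrix}.
\end{align}
This is a pair for small $\varepsilon\ge0$. The new agent follows the old ones, and agent $i$ listens weakly to it.

Under a deformation $G\in\G_X$, the new agent exerts a force proportional to $(y^\top Gy)y$. We cannot choose the sign of $\varepsilon$, but replacing $y$ by $-y$ reverses this force. It is therefore enough to find $i$ and $y$ for which the force changes $y^\top Gy$ at all. Appendix~\ref{app:main} obtains them from a trace identity and completes the proof.

\begin{remark}
The flow $\dot x_i=P_{x_i}\sum_ja_{ij}x_j$, with $A$ as in Lemma~\ref{lem:weights}, has linearization $hD^{-1}HD$. The same pairs therefore give attracting non-consensus equilibria of the Kuramoto model on $\mathbb S^{d-1}$.
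\end{remark}

\section{An open set of weights with stable fixed points}\label{sec:open}

The fixed points of Theorem~\ref{thm:main} are sensitive to the weights. If $AX=X$, then $A+X(Q-I)(X^\top X)^{-1}X^\top$ maps $X$ to $XQ$, so an arbitrarily small change sets the configuration rotating. On the complete graph, full-rank fixed points cannot persist, by~\cite[Theorem~2]{TS}. Deleting suitable edges changes this.

\begin{theorem}\label{thm:open}
For every $d\ge3$, there is a strongly connected graph on $O(d^6)$ agents with the following property. Every matrix in a nonempty open set of its admissible weight matrices has a rank-$d$ fixed point that is asymptotically stable modulo rotations. Every trajectory starting near this fixed point converges exponentially to a rotated copy of it.
\end{theorem}

Here all edge weights and all diagonal entries vary independently, while absent edges keep weight zero. The graph is described below, and the proof is in Appendix~\ref{app:open}.

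\medskip
\noindent\emph{The graph.}
A \emph{module} consists of a hub $0$, leaves $j+$, and anchors $j-$, where $j=1,\ldots,d-2$. Leaf $j+$ listens only to the hub and to anchor $j-$. The hub listens only to the leaves and anchors of its module. The graph contains $\binom d2$ disjoint modules and some further agents. Every agent that is neither a hub nor a leaf listens to all agents. The graph is strongly connected because every hub and every leaf listens to an anchor.

The module adapts the triangles with a common vertex used in~\cite[Theorem~2]{ST}. At rest, each leaf lies in the plane of its hub and anchor, so the whole module lies in a hyperplane. One fixed-point equation of the hub is then redundant. The $\binom d2$ redundancies offset the $\binom d2$ conditions needed to prevent rotation. The modules are unstable when their anchors are held fixed, and the further agents stabilize them by steering the anchors.

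\medskip
\noindent\emph{The reference states.}
In local coordinates, a module has the unnormalized states
\begin{align}\label{eq:module}
x_0=-e_{d-1},\qquad x_{j+}=e_{d-1}-e_j,\qquad x_{j-}=e_j,
\end{align}
so $x_0+x_{j+}+x_{j-}=0$. The vector $w=x_0-\sum_jx_{j+}$ is nonzero and perpendicular to $e_d$. Index the modules by $(p,q)$ with $1\le p<q\le d$. Place module $(p,q)$ by an orthogonal map that sends $e_d$ to $e_p$ and $w$ to $\|w\|e_q$.

\begin{remark}
By the results of~\cite{TS}, the conclusion of Theorem~\ref{thm:open} is impossible for $d=2$, for complete graphs, and for symmetric weights.
\end{remark}

\section{Conclusions}

For $d\ge3$, symmetric weights never stabilize a non-consensus fixed point. Directed weights can do so modulo rotations exactly when there are at least $d(d+1)/2$ agents, and $2d$ agents can already converge to a continuum of such points. On suitable graphs, stable fixed points occur for an open set of weights. Generic weights therefore do not exclude convergence to a stationary disagreement.

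The constructions use nested small parameters and give no estimate of the basins of attraction. We have not determined whether $2d$ is minimal in Theorem~\ref{thm:core}. It also remains open whether the number of agents in Theorem~\ref{thm:open} can be lowered to $d(d+1)/2$.

\begin{thebibliography}{99}
\bibitem{Ba} A.~I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.}, 13:189--202, 1995.
\bibitem{CLP} M.~Caponigro, A.~C. Lai, and B.~Piccoli. A nonlinear model of opinion formation on the sphere. \emph{Discrete Contin. Dyn. Syst.}, 35:4241--4268, 2015.
\bibitem{Co} R.~Connelly. Generic global rigidity. \emph{Discrete Comput. Geom.}, 33:549--563, 2005.
\bibitem{Ha} M.~L.~J. Hautus. Controllability and observability conditions of linear autonomous systems. \emph{Indag. Math.}, 31:443--448, 1969.
\bibitem{Ka} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.
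\bibitem{LT} C.-K. Li and B.-S. Tam. A note on extreme correlation matrices. \emph{SIAM J. Matrix Anal. Appl.}, 15:903--908, 1994.
\bibitem{MTG} J.~Markdahl, J.~Thunberg, and J.~Gon\c{c}alves. Almost global consensus on the $n$-sphere. \emph{IEEE Trans. Automat. Control}, 63:1664--1675, 2018.
\bibitem{OSV} L.~O'Carroll, V.~Srinivas, and A.~Vijayaraghavan. The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound. arXiv:2211.12389, 2022.
\bibitem{Pa} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 23:339--358, 1998.
\bibitem{Sh} M.~Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem{ST} G.~Sidorenko and J.~Thunberg. Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341, 2026.
\bibitem{SWD} W.~Sun, Y.-Q. Wang, and J.-G. Dong. Existence and stability of dancing equilibria in asymmetric Kuramoto networks. arXiv:2608.29630, 2026.
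\bibitem{TS} J.~Thunberg and G.~Sidorenko. Projection-based discrete-time consensus on the unit sphere. arXiv:2601.11439, 2026.
\bibitem{WW} I.~Waldspurger and A.~Waters. Rank optimality for the Burer--Monteiro factorization. \emph{SIAM J. Optim.}, 30:2577--2602, 2020.
\bibitem{Wo} W.~M. Wonham. On pole assignment in multi-input controllable linear systems. \emph{IEEE Trans. Automat. Control}, 12:660--665, 1967.
\end{thebibliography}

\appendix

\section{Two standard tools}

\noindent\emph{Two time scales.}
Let $Z_0,Z_1$ be operators on a finite-dimensional real space, and suppose that $Z_0$ is Hurwitz on its range. The space is then the direct sum of the kernel and the range of $Z_0$. Let $\pi_0$ project onto the kernel along the range. We call $\pi_0Z_1|_{\ker Z_0}$ the \emph{reduced operator}.

\begin{lemma}[see {\cite[Chapter~II]{Ka}}]\label{lem:scales}
As $\varepsilon\downarrow0$, exactly $\operatorname{rank}Z_0$ eigenvalues of $Z_0+\varepsilon Z_1$ tend to the nonzero eigenvalues of $Z_0$. The others are $\varepsilon(\mu_j+o(1))$, where the $\mu_j$ are the eigenvalues of the reduced operator.
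\end{lemma}
\noindent\textbf{Proof.}
The first statement is continuity of the spectrum. Put $m=\dim\ker Z_0$ and write the operators in block form. Then $\varepsilon^{-m}\det(\varepsilon\mu I-Z_0-\varepsilon Z_1)$ converges, locally uniformly in $\mu$, to a nonzero multiple of the characteristic polynomial of the reduced operator. Rouch\'e's theorem gives the second statement.\hfill$\square$

\medskip
\noindent\emph{Pole placement}~\cite{Ha,Wo}.
Let $H$ act on a finite-dimensional real space $V$, and let $V_0$ be a subspace. Suppose that no nonzero complex functional $\varphi$ vanishes on $V_0$ and satisfies $\varphi H=\lambda\varphi$ for some $\lambda$. Then $H+U$ is Hurwitz for some linear $U:V\to V_0$.

Dually, for $\Gamma\in\R^{d\times d}$, the pair $(\Gamma,t^\top)$ is \emph{observable} if $t^\top$ annihilates no complex eigenvector of $\Gamma$. This is equivalent to $\det[t,\Gamma^\top t,\ldots,(\Gamma^\top)^{d-1}t]\ne0$. In that case, $\Gamma+st^\top$ is Hurwitz for some $s\in\R^d$.

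\section{Proof of Theorem~\ref{thm:core}}\label{app:core}

Write $E=\one\one^\top$, and let $\dg(Z)$ be the vector of diagonal entries of $Z$. At $\kappa=\delta=0$,
\begin{align}
Y=I,\qquad W=E-I,\qquad W^{-1}=\frac{E}{d-1}-I.
\end{align}
Fix $\kappa_0>0$ so that, for $|\kappa|,|\delta|<\kappa_0$, the matrix $Y$ is defined and analytic in $(\kappa,\delta)$, and $W$ has one positive and $d-1$ negative eigenvalues. We first reduce stability to a $d\times d$ problem. We then choose $(\kappa,L,\gamma)$, $b$, $\delta$, and $\varepsilon$, in this order.

\medskip
\noindent\emph{Reduction to a $d\times d$ matrix.}
Assume $\kappa,\delta>0$. Split $\Xi\in T_X$ into $\eta\in T_Y$ and $\xi\in T_L$, and put $\zeta=\eta+R\xi$. Then $\zeta=0$ exactly when $\Xi=XL^{-1}\xi$, so the map $\Xi\mapsto\zeta$ has kernel $K_X$. By~\eqref{eq:core}, it sends $H\Xi$ to $(Z_0+\varepsilon Z_1)\zeta$, where
\begin{align}
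Z_0\zeta=P_Y(W^{-1}\zeta),\qquad Z_1\zeta=R\,P_L(C\zeta).
\end{align}
It is therefore enough to make $Z_0+\varepsilon Z_1$ Hurwitz on $\R^{d\times d}$.

The kernel of $Z_0$ consists of the matrices $\zeta_\tau=W\diag(\tau)Y$ with $\tau\in\R^d$. Equation~\eqref{eq:hadamard} gives
\begin{align}\label{eq:coord}
\dg(\zeta_\tau Y^\top)=\Sigma\tau.
\end{align}
The symmetric form $\beta(\zeta,\zeta')=\tr(\zeta^\top W^{-1}\zeta')$ is nondegenerate and has exactly $d$ positive squares. It satisfies $\beta(\zeta_\tau,\zeta')=\tau^\top\dg(\zeta'Y^\top)$. Thus $T_Y$ is the $\beta$-orthogonal complement of $\ker Z_0$. On this $d$-dimensional kernel, $\beta(\zeta_\tau,\zeta_\tau)=\tau^\top\Sigma\tau$ is positive definite. By Sylvester's law of inertia, $\beta$ is negative definite on $T_Y$. Hence $Z_0$ has range $T_Y$ and is symmetric and negative definite there.

Define $\sigma:T_L\to\R^d$ and $\Gamma\in\R^{d\times d}$ by
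\begin{align}\label{eq:Gamma}
\sigma(\xi)=\dg(R\xi Y^\top),\qquad
\Gamma\tau=\sigma\bigl(P_L(CW\diag(\tau)Y)\bigr).
\end{align}
These definitions make sense for all $|\kappa|,|\delta|<\kappa_0$. The map $\zeta\mapsto\dg(\zeta Y^\top)$ vanishes on $T_Y$ and sends $Z_1\zeta_\tau$ to $\Gamma\tau$. By~\eqref{eq:coord}, the reduced operator is $\Sigma^{-1}\Gamma$ in the coordinate $\tau$. Lemma~\ref{lem:scales} now shows that it suffices to make the similar matrix $\Gamma\Sigma^{-1}$ Hurwitz.

\medskip
\noindent\emph{Choosing $\kappa$, $L$, and $\gamma$.}
Set $\delta=0$, so that $b$ plays no role. We claim that some $(\kappa,L,\gamma)$ with $\kappa>0$ satisfies the following conditions.
\begin{itemize}
\item[(a)] The matrices $R$, $W^{-1}R$, and $C$ are positive, as are the off-diagonal entries of $W^{-1}$.
\item[(b)] The $2d$ matrices $x_ix_i^\top$ are linearly independent.
\item[(c)] The pair $(\Gamma,t^\top)$ is observable.
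\end{itemize}
We first satisfy each condition separately at $\kappa=0$.

For (a), let $0<\nu<1$ and $B=E+I-(1-\nu)tt^\top$. This matrix is positive. Its eigenvalue is $\nu$ on $t$, $d+1$ on $\one$, and one on their orthogonal complement. Take
\begin{align}
L=-B^{-1}W^{-1},\qquad \diag(\gamma)=\nu\diag(t)^{-1}.
\end{align}
Then $W^{-1}R=B>0$ and $R=(E-I)B>0$. As $\nu\to0$, we have $\nu B^{-1}\to tt^\top$. Since $W^{-1}t=-t$, it follows that $\nu L\to tt^\top$, and hence
\begin{align}
C\longrightarrow\diag(t)^{-1}tt^\top\diag(t)^{-1}W^{-1}=EW^{-1}=\frac E{d-1}.
\end{align}
Thus (a) holds for small $\nu$.

For (b), let the rows of $L$ be $e_1+e_2,\ldots,e_1+e_d$ and $e_2+e_3$. They form a basis, and their outer products have disjoint nonempty off-diagonal supports. The outer products of the rows of $Y=I$ are the diagonal matrix units, so (b) holds. This step uses $d\ge3$.

For (c), choose $r\in\R^d$ with distinct entries and $t^\top r=-1$. Let the first row of $L$ be $t^\top$, let its other rows form a basis of $r^\perp$, and take $\gamma=e_1$. Then $L$ is invertible, $Re_1=r$, and $CW\diag(\tau)Y=e_1\tau^\top$. Substitution in~\eqref{eq:Gamma} yields
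\begin{align}
\Gamma=\diag(r)(I-tt^\top).
\end{align}
An eigenvector annihilated by $t^\top$ would be an eigenvector of $\diag(r)$, and hence a multiple of a coordinate vector. This is impossible because $t$ has no zero entry.

Now multiply $\Gamma$ by $\det L$ and by the squared norms of all rows of $L$. The result extends analytically to the connected set $(-\kappa_0,\kappa_0)\times\R^{d\times d}\times\R^d$. For invertible $L$, each of (b) and (c) is thus the nonvanishing of an analytic determinant that is not identically zero. Both hold on a dense open set. Condition (a) holds on an open set that meets $\{\kappa=0\}$, and therefore also meets $\{\kappa>0\}$. This proves the claim.

\medskip
\noindent\emph{Choosing $b$, $\delta$, and $\varepsilon$.}
Fix such $(\kappa,L,\gamma)$, and write $\sigma_0,\Gamma_0$ for the maps~\eqref{eq:Gamma} at $\delta=0$. The map $\sigma_0$ is onto. Indeed, if $\tau$ is orthogonal to its range, then $R^\top\diag(\tau)Y=\diag(\mu)L$ for some $\mu\in\R^d$. Multiplying by $L^\top$ gives
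\begin{align}
Y^\top\diag(\tau)Y+L^\top\diag(\mu)L=0,
\end{align}
so $\tau=0$ by (b). By (c) and pole placement, we can therefore choose $b\in T_L$ such that $\kappa^{-1}\Gamma_0+\sigma_0(b)t^\top$ is Hurwitz.

By~\eqref{eq:C}, $CW\diag(t)Y=\diag(\gamma)L+\delta b$, and $P_L$ annihilates the first term. Hence $\Gamma t=\delta\sigma(b)$, and in particular $\Gamma_0t=0$. As $\delta\downarrow0$,
\begin{align}
\Gamma\Sigma^{-1}=\kappa^{-1}\Gamma(I-tt^\top)+\sigma(b)t^\top
\longrightarrow\kappa^{-1}\Gamma_0+\sigma_0(b)t^\top.
\end{align}
Fix $\delta>0$ so small that $\Gamma\Sigma^{-1}$ is Hurwitz and (a) and (b) still hold. By (a), $M$ has positive off-diagonal entries, and $[I\ \ R]^\top\one$ is a positive dependency. For small $\varepsilon>0$, the pair is stable. Lemmas~\ref{lem:attract} and~\ref{lem:weights} give the last statement of the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

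Necessity is Proposition~\ref{prop:lower}. For the construction, let $(M,X)$ be a stable pair with positive off-diagonal entries and a positive dependency $v$. We show that one agent can be added so that these properties are kept and $\dim\G_X$, if positive, drops by one.

\medskip
\noindent\emph{A trace identity.}
Stability gives $T_X=K_X\oplus\operatorname{range}H$. Let $\pi$ be the corresponding projection onto $K_X$. For $y\in\R^d$, define $G_i(y)\in\R^{d\times d}$ by
\begin{align}
\pi P_X(\mathbf e_iy^\top)=XG_i(y).
\end{align}
The symmetric part $\bar G_i(y)$ is linear in $y$, lies in $\G_X$, and vanishes at $y=x_i$. Consider the cubic forms $\phi_i(y)=y^\top\bar G_i(y)y$. We claim that their Laplacians satisfy
\begin{align}\label{eq:identity}
\sum_{i=1}^n(\Delta\phi_i)(x_i)=4\dim\G_X.
\end{align}

On symmetric matrices, define $\Phi(G)=\sum_i\bar G_i(Gx_i)$. This map takes values in $\G_X$. If $G\in\G_X$, then $XG=\sum_i\mathbf e_i(Gx_i)^\top$ lies in $K_X$, so $\Phi(G)=G$. Thus $\Phi$ is a projection onto $\G_X$. The map $G\mapsto\bar G_i(Gx_i)$ has the same trace as the map $z\mapsto\bar G_i(z)x_i$ on $\R^d$, since they are the two compositions of the same linear maps. Therefore
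\begin{align}
\dim\G_X=\tr\Phi=\sum_{i=1}^n\sum_{p=1}^de_p^\top\bar G_i(e_p)x_i.
\end{align}
Direct differentiation gives
\begin{align}
(\Delta\phi_i)(y)=2\tr\bar G_i(y)+4\sum_{p=1}^de_p^\top\bar G_i(e_p)y.
\end{align}
Setting $y=x_i$ and using $\bar G_i(x_i)=0$ proves~\eqref{eq:identity}.

\medskip
\noindent\emph{Removing one neutral direction.}
Suppose $\G_X\ne\{0\}$. By~\eqref{eq:identity}, some $\phi_i$ is not identically zero. Since it is odd, $\phi_i(y)>0$ for some unit vector $y$. Use these $i$ and $y$ in~\eqref{eq:add}. The functional $G\mapsto y^\top Gy$ is nonzero at $\bar G_i(y)\in\G_X$, so
\begin{align}\label{eq:drop}
\dim\G_{X'}=\dim\G_X-1,\qquad\dim K_{X'}=\dim K_X-1.
\end{align}

On $T_{X'}=T_X\times y^\perp$, the new tangent operator is $Z_0+\varepsilon Z_1$, where
\begin{align}
Z_0(\Xi,\eta)=\bigl(H\Xi,\ P_y\Xi^\top c-\eta\bigr),\qquad
Z_1(\Xi,\eta)=\bigl(P_X(\mathbf e_i(\eta-\Xi^\top c)^\top),\ 0\bigr).
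\end{align}
The operator $Z_0$ is Hurwitz on its range, which is $\operatorname{range}H\times y^\perp$. Its kernel consists of the vectors $(XG,P_yG^\top y)$ with $XG\in K_X$. On this kernel, $\eta-\Xi^\top c=-(y^\top Gy)y$. The reduced operator is therefore
\begin{align}
XG\longmapsto-(y^\top Gy)\,XG_i(y).
\end{align}
It has the eigenvalue $-\phi_i(y)<0$, with eigenvector $XG_i(y)$. By Lemma~\ref{lem:scales}, for small $\varepsilon>0$ the new tangent operator has at least $\dim T_{X'}-\dim K_X+1$ eigenvalues with negative real part. By~\eqref{eq:drop}, the pair $(M',X')$ is stable.

\medskip
\noindent\emph{Completing the induction.}
If $\G_X=\{0\}$, take any unit $y$ and $\varepsilon=0$ in~\eqref{eq:add}. This only adds $d-1$ eigenvalues equal to $-1$, so the new pair is again stable.

In both cases, $(\lambda v-c,1)$ is a positive dependency of $X'$ for large $\lambda$. Remark~\ref{rem:positive} then makes all off-diagonal entries positive. Starting from Theorem~\ref{thm:core}, where $\dim\G_X=d(d+1)/2-2d\ge0$, we obtain a stable pair with the stated value of $\dim\G_X$ for every $n\ge2d$. Lemmas~\ref{lem:attract} and~\ref{lem:weights} finish the proof.\hfill$\square$

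\section{Proof of Theorem~\ref{thm:open}}\label{app:open}

We first stabilize the modules by an unrestricted linear feedback. We then realize that feedback by further agents with nonnegative weights. Finally, we show that the fixed point persists when the weights change.

\medskip
\noindent\emph{The initial pair.}
Let $X$ contain the module states and one agent at each of the vectors $\pm e_p$ and $e_p+e_q$, $p<q$. These extra states ensure that $X$ has rank $d$, has a positive dependency, and satisfies $\G_X=\{0\}$. Call the anchors and the extra agents \emph{free}. Let $T_{\mathrm f}\subset T_X$ consist of the tangent vectors supported on free agents.

In each module, let row $j+$ of $M$ have ones in columns $0,j+,j-$ and zeros elsewhere. Let the hub row be the sum of the leaf rows. The rows of free agents are zero. Then $(M,X)$ is a pair. For module $(p,q)$, define
\begin{align}
\Lambda_{pq}(\Xi)=e_p^\top\Bigl(\xi_0-\sum_j\xi_{j+}\Bigr).
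\end{align}
The vector $e_p$ is perpendicular to all states of this module, so the choice of the hub row gives $\Lambda_{pq}H=0$. If $\xi_i=\Omega x_i$ for all $i$ with $\Omega$ skew-symmetric, then $\Lambda_{pq}(\Xi)=\|w\|\Omega_{pq}$. Hence the functionals $\Lambda_{pq}$ are linearly independent on $K_X$.

\medskip
\noindent\emph{A stabilizing feedback.}
Let $\varphi(\Xi)=\sum_i\varphi_i^\top\xi_i$, where $\varphi_i\in\mathbb C^d$ and $x_i^\top\varphi_i=0$. Suppose that $\varphi$ vanishes on $T_{\mathrm f}$ and on $K_X$, and that $\varphi H=\lambda\varphi$. Then $\varphi_i=0$ for all free agents.

Consider one module in the coordinates~\eqref{eq:module}, and put $\psi_j=\varphi_0+\varphi_{j+}$. Its contribution to $\varphi(H\Xi)$ is $\sum_j\psi_j^\top(\xi_0+\xi_{j+}+\xi_{j-})$. Comparing coefficients of $\xi_{j-}$ gives $P_{e_j}\psi_j=0$, so $\psi_j=\alpha_je_j$ for some $\alpha_j\in\mathbb C$. Comparing coefficients of $\xi_{j+}$ gives
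\begin{align}
\lambda\varphi_{j+}=P_{x_{j+}}\psi_j=\frac{\alpha_j}2(e_j+e_{d-1}).
\end{align}
Both $\psi_j$ and $\varphi_0$ have zero $e_{d-1}$-component, and therefore so does $\varphi_{j+}$. Thus $\alpha_j=0$ and $\varphi_{j+}=-\varphi_0$. It follows that $\varphi_0$ is perpendicular to $x_0$ and to every $x_{j+}$, so it is a multiple of $e_d$.

Consequently, $\varphi$ is a linear combination of the $\Lambda_{pq}$. Since it vanishes on $K_X$, it is zero. Pole placement on $T_X/K_X$ now gives a linear map $U:T_X\to T_{\mathrm f}$ that vanishes on $K_X$ and makes $H+U$ Hurwitz on $T_X/K_X$.

\medskip
\noindent\emph{Writing the feedback with projections.}
By the definition of $K_X$, the map $U$ extends linearly to $\R^{n\times d}$ so as to vanish on all matrices $XG$. Each entry of $U\Xi$ then has the form $\sum_pe_p^\top\Xi^\top v_p$ with $v_p^\top X=0$. Each $v_p$ is a difference of two positive dependencies. Hence $U$ is a sum of terms that assign to one free agent $i$ a vector
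\[
P_{x_i}\,ab^\top\,\Xi^\top v,
\]
where $a,b$ are unit vectors and $v$ is a positive dependency. We may assume $a\ne-b$, since otherwise $a$ is a positive combination of two unit vectors different from $-b$. There are $O(d^2)$ terms for each free agent.

For any unit vector $u$, the matrix $uu^\top$ is the product of the $P_y$ over an orthonormal basis of $u^\perp$. With $u=(a+b)/\|a+b\|$,
\begin{align}
(aa^\top)(uu^\top)(bb^\top)=\frac{1+a^\top b}2\,ab^\top.
\end{align}
After a positive rescaling of $v$, each term therefore has the form
\begin{align}\label{eq:term}
P_{x_i}P_{y_m}\cdots P_{y_1}\Xi^\top v,\qquad m=3(d-1).
\end{align}

\medskip
\noindent\emph{Realizing the feedback by agents.}
For each term~\eqref{eq:term}, add $m$ agents with states $\rho y_1,\ldots,\rho y_m$, where $\rho>0$. Put $y_0=y_{m+1}=0$, and choose $c_j>0$ with $X^\top c_j=y_j-y_{j-1}$ for $j=1,\ldots,m+1$. Denote the enlarged configuration by $X'$.

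We define $M'$ by its action on a matrix whose old rows form $\Xi$ and whose rows for this term are $\eta_1^\top,\ldots,\eta_m^\top$. With $\eta_0=\Xi^\top v$, new agent $j$ receives
\begin{align}
\varepsilon^{-1}\bigl(\eta_{j-1}-\eta_j+\rho\,\Xi^\top c_j\bigr).
\end{align}
The old agents receive their rows of $M\Xi$, and for each term the agent $i$ additionally receives $\eta_m+\rho\,\Xi^\top c_{m+1}$. All off-diagonal entries are nonnegative, and the choice of the $c_j$ gives $M'X'=0$.

The space $T_{X'}$ does not depend on $\rho$, and the tangent operator $H'$ extends continuously to $\rho=0$. There, $\varepsilon H'=Z_0+\varepsilon Z_1$, where $Z_0$ has components $P_{y_j}(\eta_{j-1}-\eta_j)$ at the new agents and zero at the old ones. The range of $Z_0$ consists of the tangent vectors supported on new agents, and its only eigenvalue there is $-1$. Its kernel is given by $\eta_j=P_{y_j}\cdots P_{y_1}\Xi^\top v$. In the coordinate $\Xi$, the reduced operator is therefore $H+U$.

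Choose $\varepsilon>0$ small according to Lemma~\ref{lem:scales}, and then choose $\rho>0$ small. The operator $H'$ then has $\dim T_{X'}-\binom d2$ eigenvalues with negative real part, so $(M',X')$ is stable. Apply Remark~\ref{rem:positive} to all rows except those of hubs and leaves, and keep the notation $M',H'$. The graph is now the one in Section~\ref{sec:open}. There are $O(d^3)$ old agents, $O(d^2)$ terms per free agent, and $O(d)$ new agents per term, giving $O(d^6)$ agents in total.

Lemma~\ref{lem:weights} provides an admissible $A_0$ on this graph and a normally attracting fixed point $X_\star=D^{-1}X'$ with $\G_{X_\star}=\{0\}$. The hub and leaf rows of $M$ have not changed, so $\Lambda_{pq}H'=0$.

\medskip
\noindent\emph{Small changes of the weights.}
Let $A$ be near $A_0$ on the same graph, and let $X$ now denote a configuration of unit vectors near $X_\star$. Since $A_0X_\star=X_\star$, the configuration $X$ is a fixed point exactly when $f_A(X):=P_X(AX)$ vanishes. The derivative of $f_{A_0}$ at $X_\star$ is $hD^{-1}H'D$, whose range has codimension $\binom d2$.

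The hub and anchors of module $(p,q)$ span a hyperplane. Let $\nu_{pq}(X)$ be its unit normal, chosen smoothly with $\nu_{pq}(X_\star)=e_p$. Consider the tangent vector that equals $\nu_{pq}(X)$ at this hub and zero elsewhere. These $\binom d2$ vectors span a subspace $N_X\subset T_X$. Let $g_A(X)$ be the class of $f_A(X)$ in $T_X/N_X$.

At $X_\star$, the spanning vectors of $N_X$ are dual to the functionals $\Lambda_{pq}$, which annihilate the range of $H'$. Also, $D$ preserves $N_{X_\star}$. Thus $N_{X_\star}$ is complementary to the range of $D^{-1}H'D$, and the derivative of $g_{A_0}$ at $X_\star$ is onto. In a local trivialization, the implicit function theorem gives configurations $X(A)$, continuous in $A$, such that
\begin{align}
X(A_0)=X_\star,\qquad g_A(X(A))=0.
\end{align}

It remains to check the omitted equations at $X=X(A)$. The row of $f_A(X)$ at leaf $j+$ vanishes, so $a_{j+,0}x_0+a_{j+,j-}x_{j-}$ is a multiple of $x_{j+}$. This vector is nonzero because $x_0$ and $x_{j-}$ are independent. Hence $x_{j+}\in\operatorname{span}\{x_0,x_{j-}\}$, and all states of the module are perpendicular to $\nu_{pq}(X)$. The hub row of $f_A(X)$ is a linear combination of these states. It is also a multiple of $\nu_{pq}(X)$, so it is zero.

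Therefore $X(A)$ is a fixed point for every $A$ near $A_0$ on the graph. By continuity, $A$ is admissible, $X(A)$ has rank $d$, $\G_{X(A)}=\{0\}$, and all but $\binom d2$ tangent eigenvalues lie in the open unit disk. Lemma~\ref{lem:attract} completes the proof.\hfill$\square$

\end{document}
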